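# Blind Separation and Equalization Without a Channel Model: Polynomial-Time List Approximation of Peak-Limited Trained Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for blind source separation (BSS) and blind equalization rest on a model of the channel, usually a linear one. We show that bounded magnitude can replace the model. The sources are bounded, zero mean and independent (sub-Gaussian dependence across sources is also allowed), and the $q$ sensor signals are arbitrary functions of all transmitted symbols. For any fixed peak level $B$ and accuracy $\epsilon$, a blind algorithm with polynomial window length and running time returns a polynomial-size list of linear receivers. With high probability, for all but $\epsilon q$ sources, the list comes within $\epsilon$ of the mean square error of the best trained linear receiver whose output magnitude is at most $B$. For equalization with a fixed number of sensors there is no exceptional source: in time polynomial in $L$, a list of $(2L-1)$-tap equalizers matches every such $L$-tap equalizer within $\epsilon$, up to a delay. Logarithmically many random pilots select an entry from the list. Examples show that the peak restriction, the exceptional sources and the list cannot be dropped. Our polynomial degrees grow exponentially in a power of $B/\epsilon$, so the result concerns what is possible in principle.**

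***Index Terms*—Blind equalization, blind source separation (BSS), bounded component analysis, deflation, jamming, semidefinite programming.**

## I. Introduction

A blind receiver is meant to do the work of a trained one without the training data. A trained linear receiver needs no channel model, since least squares finds the best combination of the sensor signals however they were produced. The theory of blind receivers has no comparable statement. The classical results on blind equalization [2]–[4] and the globally convergent or polynomial-time cumulant methods for BSS [5], [6] assume linear mixtures of independent sources. Comparisons with the Wiener receiver [7]–[9] allow noise and residual interference but keep the linear model. Robust independent component analysis [10] keeps it for all but a small fraction of the samples. Channel-agnostic neural equalizers have been evaluated by simulation [11].

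Digital communication signals offer a further resource, their bounded magnitude. Criteria based on the peak or the range of the output were studied in [12] for equalization and in [13]–[15] for separation. Erdogan [1] proved that deflationary peak minimization converges globally to perfect separation. That proof needs a noiseless linear mixture and a window that attains the ensemble peak of every separator. Such a window contains every corner of the source box up to sign, so its length is exponential in the number of sources. Bounded component analysis [16], [17] later removed the independence of the sources, and polytopic matrix factorization [18] weakened the corner condition. Both retain the linear mixture.

In this paper, we remove the channel model altogether. The channel may be nonlinear or time varying, may have memory, or may be controlled by a jammer who knows every symbol. Perfect separation then need not exist, so the benchmark is the best trained linear receiver with bounded output. For fixed peak level and accuracy, we prove that a polynomial-time blind algorithm produces a list that meets this benchmark for all but $\epsilon q$ of the sources, where $q$ is the number of sensors. For equalization with a fixed number of sensors, no source is lost. The sources must be bounded and sufficiently random, but the distortion need not be small or independent of them. To our knowledge, these are the first guarantees of this kind for either problem.

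The algorithm fits a map from Gaussian noise to a relaxed copy of the data, matching low-order moments while staying as correlated with the noise as possible. The randomness of the sources ensures that a well correlated map exists, whatever the channel does. A bounded receiver applied to this map gives a light-tailed function of a Gaussian vector. Such a function must bend along every direction in which it has a slope, and we find these directions one at a time by deflation.

Several tools are borrowed. The moment relaxation is that of [19]. Rounding by a Gaussian tensor contraction, analyzed through matrix concentration, is due to Ma, Shi and Steurer [20]. Trimming the few directions where that contraction has large variance follows Schramm and Steurer [21]. Those papers decompose a tensor that is close to a known low-rank form, whereas no such form is available here. Transport to a Gaussian has also served as a contrast function for the linear model [22].

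Section II gives the setup and the results. Section III describes the algorithm, and Section IV analyzes it. Section V contains examples that show the reach and the limits of the results, and Section VI concludes.

## II. Blind Source Separation Setup for Arbitrary Channels

All signals are real, with complex signals represented by their real and imaginary parts. We write $\operatorname{avg}_n$ for the average over the window $n=1,\ldots,N$. There are $p$ sources and $q$ sensors, and $d\ge\max(p,q,2)$ is a known integer.

- The source vectors $\mathbf s(n)\in\mathbb R^p$ are scaled so that $|s_i(n)|\le1$ and
$$E f(\mathbf s(n))\le E f(\boldsymbol\gamma)\quad\text{for all convex } f,\qquad \boldsymbol\gamma\sim\mathcal N(\mathbf 0,\mathbf I_p).\tag{1}$$
Independent zero-mean sources with $|s_i|\le\sqrt{2/\pi}$, such as scaled square QAM signals, satisfy (1). Indeed, replacing $s_i$ by a random sign times $\sqrt{2/\pi}$ can only increase $Ef$, and that variable is distributed as $E(\gamma_i\mid\operatorname{sign}\gamma_i)$, so Jensen's inequality applies. Dependent sources are also allowed. By [23, Theorem 1.1], a centered vector with $P(|\mathbf v^T\mathbf s|>t)\le2e^{-t^2/2}$ for all unit $\mathbf v$ and $t\ge 0$ satisfies (1) after division by a universal constant.

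- For some $L\le d$, the vectors $\mathbf s(n)$ with $n$ in any one residue class modulo $L$ are mutually independent. Independence in time is the case $L=1$.

- The observations $\mathbf y(1),\ldots,\mathbf y(N)\in\mathbb R^q$ are **arbitrary** functions of all source symbols and of any other randomness. Only the algorithm's own random draws are independent of the sources and the channel.

- A linear receiver $\mathbf w\in\mathbb R^q$ is judged by
$$\mathrm{MSE}_i(\mathbf w)=\operatorname{avg}_n\big(\mathbf w^T\mathbf y(n)-s_i(n)\big)^2,\qquad \mathrm{peak}(\mathbf w)=\max_n|\mathbf w^T\mathbf y(n)|.\tag{2}$$
The second quantity is the cost function of [1].

*Theorem 1 (Separation):* Fix $B\ge1$ and $\epsilon\in(0,1)$. There are a constant $C=C(B,\epsilon)$ and a randomized blind algorithm with the following properties whenever $N\ge d^C$.

(a) The algorithm runs in time $Nd^C$ and returns a list $\mathcal L$ of at most $d^C$ receivers. With probability at least $1-1/d$,
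$$\min_{\hat{\mathbf w}\in\mathcal L}\mathrm{MSE}_i(\hat{\mathbf w})\le\min_{\mathrm{peak}(\mathbf w)\le B}\mathrm{MSE}_i(\mathbf w)+\epsilon\tag{3}$$
holds for all but at most $\epsilon q$ indices $i$.

(b) Suppose it is known that $\mathbf y(n)=\mathbf u(n)+\boldsymbol\nu(n)$, where $\mathbf u$ is the output of an arbitrary channel with $\|\mathbf u(n)\|\le d$ and $\boldsymbol\nu(n)\sim\mathcal N(\mathbf 0,\mathbf I)$. Let the noise sequence be independent of $(\mathbf s,\mathbf u)$, with $\boldsymbol\nu(n)$ and $\boldsymbol\nu(n')$ independent for $|n-n'|\ge d$. Then (a) also holds with the peak measured before the noise, as $\max_n|\mathbf w^T\mathbf u(n)|$.

When $p$ is at least a fixed fraction of $q$, the exceptional sources can be made an arbitrarily small fraction of all sources. In equalization the exceptions disappear.

*Theorem 2 (Equalization):* Fix $B\ge1$, $\epsilon\in(0,1)$ and the number $q_0$ of sensors, and put $d=2q_0L$. Let the symbols $s(n)$ be independent and zero mean, with $|s(n)|\le\sqrt{2/\pi}$. Let $\mathbf y(n)\in\mathbb R^{q_0}$, $3-2L\le n\le N$, be the output of an arbitrary channel. There is a constant $C=C(B,\epsilon,q_0)$ such that, for $N\ge d^C$, a blind algorithm returns in time $Nd^C$ a list of at most $d^C$ equalizers with $2L-1$ taps. With probability at least $1-1/d$, the following holds. For every $L$-tap equalizer whose output
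$$z(n)=\sum_{l=0}^{L-1}\mathbf w_l^T\mathbf y(n-l)$$
satisfies $|z(n)|\le B$ for $2-L\le n\le N$, some listed equalizer with output $\hat z$ and some delay $0\le j<L$ satisfy
$$\operatorname{avg}_n\big(\hat z(n)-s(n-j)\big)^2\le\operatorname{avg}_n\big(z(n)-s(n)\big)^2+\epsilon.\tag{4}$$

Other users count as part of the channel in Theorem 2. A fixed decision delay of the trained equalizer is absorbed in the labeling of the symbols.

*Corollary 1 (Pilots):* In either theorem, let the symbols be revealed at $C\log d$ uniformly random instants that are unknown to the channel. With probability at least $1-1/d$, one can then select for each source a list entry (and a delay, in Theorem 2) whose error is within $\epsilon$ of the best in the list.

Running times count arithmetic operations on real numbers, with Gaussian sampling and eigendecomposition taken as exact.

## III. Deflationary List Algorithm

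From now on, $C$ denotes constants that depend only on $B$ and $\epsilon$. Put
$$\eta=\epsilon^4/2500,\qquad\sigma=\eta^2,\qquad\rho=d^2/\eta,$$
and let $k$ be the least power of two with $\sigma\sqrt k\ge2B$. The remaining constants are
$$c=\sigma\,11^{-k},\quad \tau=\Big(\frac c{512}\Big)^2,\quad K=\frac4{\eta\tau},\quad\chi=\Big(\frac c{200}\Big)^3,\quad J=\Big\lceil\frac2\chi\log\frac1\sigma\Big\rceil.$$

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A list of tensors carries the Euclidean norm of all its entries.

Let $\phi(\mathbf x)=(1,\mathbf x,\mathbf x^{\otimes2},\ldots,\mathbf x^{\otimes2k})$. A list of symmetric tensors $\mathbf m=(1,\mathbf m^{[1]},\ldots,\mathbf m^{[2k]})$ defines a linear functional on polynomials of degree at most $2k$ through $\mathbf x^{\otimes j}\mapsto\mathbf m^{[j]}$. Let $\mathcal M$ be the set of lists with $\|\mathbf m\|\le(2k+1)\rho^{2k}$ whose functional is nonnegative on squares. This is a compact convex set defined by semidefinite constraints, and it contains $\phi(\mathbf x)$ whenever $\|\mathbf x\|\le\rho$. Since $k$ is a power of two, repeated use of the Cauchy–Schwarz inequality for the functional gives
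$$(\mathbf w^T\mathbf m^{[1]})^j\le\langle\mathbf m^{[j]},\mathbf w^{\otimes j}\rangle,\qquad j\in\{2,2k\},\quad\mathbf m\in\mathcal M.\tag{5}$$

Let $\mathrm{he}_j$ be the orthonormal Hermite polynomial of degree $j$. Let $\mathcal H_j(\mathbf g)$ be the symmetric tensor with $\langle\mathcal H_j(\mathbf g),\mathbf v^{\otimes j}\rangle=\mathrm{he}_j(\mathbf v^T\mathbf g)$ for all unit $\mathbf v$, and stack $\mathcal H=(\mathcal H_3,\mathcal H_5,\ldots,\mathcal H_{2k-1})$ into one vector. For $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_q)$ we have the standard facts
$$E\,\mathcal H(\mathbf g)\mathcal H(\mathbf g)^T\preceq\mathbf I,\qquad\sqrt{j!}\,E\,\mathcal H_j(\mathbf u+\mathbf g)=\mathbf u^{\otimes j}.\tag{6}$$

The algorithm has four phases.

**Phase 1: Whitening.** Let $\boldsymbol\Sigma=\operatorname{avg}_n\mathbf y\mathbf y^T$, let $\mathbf W$ be the pseudoinverse of $\boldsymbol\Sigma^{1/2}$, and put $\bar{\mathbf x}(n)=\mathbf W\mathbf y(n)$.

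- For part (a), let $\mathbf x(n)=\bar{\mathbf x}(n)$ if $\|\bar{\mathbf x}(n)\|\le\rho$, and $\mathbf x(n)=\mathbf 0$ otherwise. Put $\hat{\mathbf m}=\operatorname{avg}_n\phi(\mathbf x(n))$.
- For part (b), put $\hat{\mathbf m}^{[j]}=\sqrt{j!}\,\mathbf W^{\otimes j}\operatorname{avg}_n\mathcal H_j(\mathbf y(n))$. In this case $\mathbf x(n)$ denotes the unobserved vector $\mathbf W\mathbf u(n)$.

**Phase 2: Coupling with Gaussian noise.** Draw $M=d^C$ independent vectors $\mathbf g_l\sim\mathcal N(\mathbf 0,\mathbf I_q)$. Find a feasible point, optimal within $\eta^2/4$, of the convex program
$$\begin{aligned}\text{maximize}\quad&\log\det(\mathbf R+\eta\mathbf I)\\ \text{s.t.}\quad&\mathbf m_1,\ldots,\mathbf m_M\in\mathcal M,\qquad\mathbf 0\preceq\mathbf R\preceq2\mathbf I,\\&\|\operatorname{avg}_l\mathbf m_l-\hat{\mathbf m}\|\le\eta,\qquad\|\operatorname{avg}_l\mathbf m_l^{[1]}\mathbf g_l^T-\mathbf R\|_F\le\eta.\end{aligned}\tag{7}$$
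If none is found, return only the zero receiver. Write $\mathbf f_l=\mathbf m_l^{[1]}$ and $\mathbf T=\operatorname{avg}_l\mathbf f_l\mathbf g_l^T$. The assignment $\mathbf g_l\mapsto\mathbf f_l$ is the map described in Section I, and $\mathbf T$ is its linear part.

**Phase 3: The nonlinear part.** Consider the tensors $\operatorname{avg}_l(\mathbf w^T\mathbf f_l)\mathcal H_j(\mathbf g_l)$ for $j=3,5,\ldots,2k-1$. Fixing all indices but the first two cuts them into symmetric $q\times q$ matrices $\mathbf D_\alpha(\mathbf w)$, which are linear in $\mathbf w$. Let $\omega=(\omega_\alpha)$ be uniform on a four-wise independent family of unbiased sign vectors of polynomial size [24], so that expectations over $\omega$ can be computed exactly. Define
$$\boldsymbol\Theta_\omega(\mathbf w)=\sum_\alpha\omega_\alpha\mathbf D_\alpha(\mathbf w),\qquad\mathbf V_\omega=\sum_{a=1}^q\boldsymbol\Theta_\omega(\mathbf e_a)^2.\tag{8}$$
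The matrix $\mathbf V_\omega$ does not depend on the choice of the orthonormal basis $(\mathbf e_a)$. Compute three orthogonal projections:

- $\boldsymbol\Pi_\omega$, onto the eigenvectors of $\mathbf V_\omega$ with eigenvalue at most $K$;
- $\mathbf U$, onto the eigenvectors of $E_\omega(\mathbf I-\boldsymbol\Pi_\omega)$ with eigenvalue at most $\tau$;
- $\mathbf P$, onto the right singular vectors of $\mathbf G=\mathbf U\mathbf T^T$ with singular value at least $\eta$.

**Phase 4: Deflation.** A trial starts from the subspace $\mathcal E=\{\mathbf 0\}$ and repeats the following step $J$ times.

- Draw $\omega$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_q)$. Choose $\boldsymbol\psi$ uniformly from an orthonormal eigenbasis of $\boldsymbol\Pi_\omega\boldsymbol\Theta_\omega(\boldsymbol\xi)\boldsymbol\Pi_\omega$, and enlarge $\mathcal E$ by the direction $\mathbf U\boldsymbol\psi$.

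The trial then draws $\hat{\mathbf b}$ uniformly from the ball of radius 6 in $\mathcal E$ and sets $\hat{\mathbf w}=(\mathbf G\mathbf P)^+\hat{\mathbf b}$. The list $\mathcal L$ consists of the zero receiver and the receivers $\mathbf W\hat{\mathbf w}$ from $d^C$ independent trials.

## IV. Analysis of the Deflationary List Algorithm

We show that $\mathbf P$ keeps almost all of the correlation between the sources and the data (Lemma 3). We then show that the trials approximate $\mathbf P\mathbf w$ for every relevant bounded receiver $\mathbf w$ (Lemma 6).

### A. Sampling

Define $\mathbf A=\operatorname{avg}_n\mathbf x\mathbf s^T$, $\bar{\mathbf A}=\operatorname{avg}_n\bar{\mathbf x}\mathbf s^T$, and the convex function
$$h(\boldsymbol\theta,\mathbf t)=\max_{\mathbf m\in\mathcal M}\big\{\langle\boldsymbol\theta,\mathbf m\rangle+\mathbf t^T\mathbf m^{[1]}\big\}.$$
Let $\mu=(2k-1)!!$ be the $2k$th moment of a standard Gaussian. Note that $\mu\ge k!\ge(k/e)^k$.

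*Lemma 1:* If $N,M\ge d^C$, the following hold with probability at least $1-2/(3d)$. First,
$$\|\mathbf x(n)\|\le\rho,\quad\operatorname{avg}_n\mathbf x\mathbf x^T\preceq\mathbf I,\quad\|\hat{\mathbf m}-\operatorname{avg}_n\phi(\mathbf x)\|\le\eta/2,\quad\|\bar{\mathbf A}-\mathbf A\|_F\le\eta.\tag{9}$$
Second, for all $(\boldsymbol\theta,\boldsymbol\Lambda)$ of the appropriate sizes with $\|\boldsymbol\theta\|^2+\|\boldsymbol\Lambda\|_F^2\le1$,
$$\operatorname{avg}_nh(\boldsymbol\theta,\boldsymbol\Lambda\mathbf s(n))\le Eh(\boldsymbol\theta,\boldsymbol\Lambda\boldsymbol\gamma)+\eta/8,\tag{10}$$
$$Eh(\boldsymbol\theta,\boldsymbol\Lambda\mathbf g)\le\operatorname{avg}_lh(\boldsymbol\theta,\boldsymbol\Lambda\mathbf g_l)+\eta/8.\tag{11}$$
Third, for all unit $\mathbf v$,
$$\operatorname{avg}_n\mathbf s\mathbf s^T\preceq2\mathbf I,\qquad\operatorname{avg}_l\mathcal H(\mathbf g_l)\mathcal H(\mathbf g_l)^T\preceq2\mathbf I,\qquad\operatorname{avg}_l(\mathbf v^T\mathbf g_l)^{2k}\le2\mu.\tag{12}$$

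*Proof:* In case (a), the first three bounds of (9) hold by construction. The fourth follows from $\|\bar{\mathbf A}-\mathbf A\|_F\le\sqrt p\,\operatorname{avg}_n\|\bar{\mathbf x}\|^2/\rho\le\eta$.

In case (b), condition on $(\mathbf s,\mathbf u)$. By (6), the two averages
$$\operatorname{avg}_n\big(\sqrt{j!}\,\mathcal H_j(\mathbf y)-\mathbf u^{\otimes j}\big)_{j\le2k}\qquad\text{and}\qquad\operatorname{avg}_n\boldsymbol\nu\mathbf s^T$$
have mean zero and mean square Euclidean norm at most $d^C/N$. With probability at least $1-1/(3d)$, both norms are therefore at most $\eta2^{-k-1}$. The block $j=2$ then gives $\boldsymbol\Sigma\succeq\operatorname{avg}_n\mathbf u\mathbf u^T+\mathbf I/2$. Hence $\|\mathbf W\|\le\sqrt2$, and all four bounds of (9) follow.

For (10) and (11) we use a standard consequence of symmetrization and Dudley's inequality [25]. Let functions $F_\beta$ be indexed by the unit ball of $\mathbb R^D$, with $F_0=0$ and $|F_\beta(t)-F_{\beta'}(t)|\le\Gamma(t)\|\beta-\beta'\|$. If $t_1,\ldots,t_{N'}$ are independent and $E\,\Gamma(t_n)^2\le\Gamma_0^2$, then
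$$E\sup_\beta\big|\operatorname{avg}\big(F_\beta(t_n)-EF_\beta(t_n)\big)\big|=O\big(\Gamma_0\sqrt{D/N'}\big).$$
We take $\beta=(\boldsymbol\theta,\boldsymbol\Lambda)$ and $F_\beta(\mathbf t)=h(\boldsymbol\theta,\boldsymbol\Lambda\mathbf t)$, for which $D\le d^C$ and $\Gamma(\mathbf t)=d^C(1+\|\mathbf t\|)$. Markov's inequality gives (11). For (10), apply the bound to each residue class, which has at least $N/(2d)$ members, average over the classes, and use (1).

Finally, (1) gives $E\mathbf s\mathbf s^T\preceq\mathbf I$. The averages of $\mathbf s\mathbf s^T$, $\mathcal H\mathcal H^T$ and $\mathbf g_l^{\otimes2k}$ differ from their means by at most $d^C/\min(N,M)$ in mean square Euclidean norm. This and (6) give (12). For a large enough exponent, (10)–(12) fail with total probability at most $1/(3d)$. ∎

The events (10)–(12) do not involve the observations. This is why the channel may depend on the sources in any way. We assume (9)–(12) for the rest of the analysis.

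### B. The Coupling Keeps the Sources

*Lemma 2:* The matrix $\mathbf R_*=(\mathbf A\mathbf A^T)^{1/2}$ is part of a feasible point of (7). The computed solution satisfies
$$\operatorname{tr}\big((\mathbf R+\eta\mathbf I)^{-1}\mathbf R_*\big)\le3q.\tag{13}$$

*Proof:* By (9) and (12), $\|\mathbf R_*\|=\|\mathbf A\|\le\sqrt2$. The singular value decomposition gives $\mathbf R_*=\mathbf A\mathbf O$ for a $p\times q$ matrix with $\|\mathbf O\|\le1$. The compact convex set
$$\mathcal C=\big\{(\operatorname{avg}_l\mathbf m_l,\ \operatorname{avg}_l\mathbf m_l^{[1]}\mathbf g_l^T):\mathbf m_l\in\mathcal M\big\}$$
has support function $\operatorname{avg}_lh(\boldsymbol\theta,\boldsymbol\Lambda\mathbf g_l)$. For every $(\boldsymbol\theta,\boldsymbol\Lambda)$ of unit norm,
$$\begin{aligned}\langle\boldsymbol\theta,\operatorname{avg}_n\phi(\mathbf x)\rangle+\langle\boldsymbol\Lambda,\mathbf R_*\rangle&=\operatorname{avg}_n\big\{\langle\boldsymbol\theta,\phi(\mathbf x)\rangle+\mathbf x^T\boldsymbol\Lambda\mathbf O^T\mathbf s\big\}\\&\le\operatorname{avg}_nh(\boldsymbol\theta,\boldsymbol\Lambda\mathbf O^T\mathbf s)\\&\le Eh(\boldsymbol\theta,\boldsymbol\Lambda\mathbf O^T\boldsymbol\gamma)+\eta/8\\&\le Eh(\boldsymbol\theta,\boldsymbol\Lambda\mathbf g)+\eta/8\\&\le\operatorname{avg}_lh(\boldsymbol\theta,\boldsymbol\Lambda\mathbf g_l)+\eta/4.\end{aligned}$$
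The four inequalities use, in order, $\phi(\mathbf x)\in\mathcal M$, (10), Jensen's inequality and (11). Jensen's inequality applies because $\mathbf g$ is distributed as $\mathbf O^T\boldsymbol\gamma$ plus an independent centered Gaussian vector. Hence $(\operatorname{avg}_n\phi(\mathbf x),\mathbf R_*)$ lies within distance $\eta/4$ of $\mathcal C$. By (9), this gives a feasible point with slack at least $\eta/4$ in the last two constraints of (7).

Put $\mathbf S=\mathbf R+\eta\mathbf I$, $\boldsymbol\Delta=\mathbf S^{-1/2}(\mathbf R_*-\mathbf R)\mathbf S^{-1/2}$ and $t=\eta^2/4$. Then $\|\boldsymbol\Delta\|\le2/\eta$. The matrix $\mathbf R+t(\mathbf R_*-\mathbf R)$ is feasible, and $\mathbf R$ is optimal within $t$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$t\ge\log\det(\mathbf I+t\boldsymbol\Delta)\ge t\operatorname{tr}\boldsymbol\Delta-t^2\|\boldsymbol\Delta\|_F^2\ge t(\operatorname{tr}\boldsymbol\Delta-q).$$
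Thus $\operatorname{tr}\boldsymbol\Delta\le2q$. Adding $\operatorname{tr}(\mathbf S^{-1}\mathbf R)\le q$ gives (13). ∎

The slack also settles the cost of Phase 2. Mix the feasible point above with a small multiple of the point where $\mathbf R=\mathbf I$ and every $\mathbf m_l$ lists the moments of the uniform law on $[-q^{-1/2},q^{-1/2}]^q$. This shows that the feasible set contains a ball of radius $d^{-C}$ in the space of the free variables. The ellipsoid method [26] therefore solves (7) to the required accuracy in time $d^C$.

Let $\mathcal W$ be the set of vectors $\mathbf w$ with
$$\|\mathbf w\|\le2,\qquad\operatorname{avg}_n(\mathbf w^T\mathbf x(n))^{2k}\le(\sigma\sqrt k)^{2k}.\tag{14}$$
By (7) and (9), $\|\operatorname{avg}_l\mathbf m_l-\operatorname{avg}_n\phi(\mathbf x)\|\le1$. Together with (5) and $\sigma\sqrt k\ge2$, this yields
$$\operatorname{avg}_l(\mathbf w^T\mathbf f_l)^2\le2\|\mathbf w\|^2\quad\text{for all }\mathbf w,\tag{15}$$
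$$\operatorname{avg}_l(\mathbf w^T\mathbf f_l)^{2k}\le2(\sigma\sqrt k)^{2k}\quad\text{for }\mathbf w\in\mathcal W.\tag{16}$$
From (12), (15) and the Cauchy–Schwarz inequality,
$$E_\omega\|\boldsymbol\Theta_\omega(\mathbf w)\|_F^2=\|\operatorname{avg}_l(\mathbf w^T\mathbf f_l)\mathcal H(\mathbf g_l)\|^2\le4\|\mathbf w\|^2.\tag{17}$$

*Lemma 3:* With $\mathbf Q=\mathbf I-\mathbf P$, we have $\|\mathbf Q\mathbf A\|_F^2\le11\sqrt\eta\,q$.

*Proof:* By (17), $E_\omega\operatorname{tr}\mathbf V_\omega\le4q$. Hence $E_\omega\operatorname{tr}(\mathbf I-\boldsymbol\Pi_\omega)\le4q/K=\eta\tau q$, and $\mathbf I-\mathbf U$ has rank at most $\eta q$.

Next, $\|\mathbf U\mathbf T^T\mathbf Q\|\le\eta$ and $\|\mathbf T-\mathbf R\|\le\eta$, so $\|\mathbf U\mathbf R\mathbf Q\|\le2\eta$. The matrix $(\mathbf I-\mathbf U)\mathbf R\mathbf Q$ has rank at most $\eta q$ and norm at most 2. Therefore $\operatorname{tr}(\mathbf R\mathbf Q)\le4\eta q$ and $\operatorname{tr}(\mathbf S\mathbf Q)\le5\eta q$. By (13) and $\mathbf R_*^4\preceq8\mathbf R_*$,
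$$\|\mathbf Q\mathbf A\|_F^2=\operatorname{tr}(\mathbf Q\mathbf R_*^2)\le\|\mathbf Q\mathbf S^{1/2}\|_F\,\|\mathbf S^{-1/2}\mathbf R_*^2\|_F\le\sqrt{5\eta q\cdot24q}.\qquad∎$$

### C. Bounded Outputs Must Bend

The next lemma is the only place where bounded magnitude of the output is used.

*Lemma 4:* Let $\mathbf w\in\mathcal W$, and let $\mathbf v$ be a unit vector with $\mathbf v^T\mathbf T^T\mathbf w\ge5\sigma$. Then
$$\sum_\alpha\big(\mathbf v^T\mathbf D_\alpha(\mathbf w)\mathbf v\big)^2\ge c^2.$$

*Proof:* Put $z_l=\mathbf w^T\mathbf f_l$ and $t_l=\mathbf v^T\mathbf g_l$, so that $\operatorname{avg}_lz_lt_l\ge5\sigma$. Hölder's inequality, (12), (16) and $\mu^{1/(2k)}\ge\sqrt k/2$ give
$$\operatorname{avg}_lz_lt_l^{2k-1}\le2\sigma\sqrt k\,\mu^{1-1/(2k)}\le4\sigma\mu.\tag{18}$$
Expand
$$t^{2k-1}=\mu t+\sum_{j=3,5,\ldots,2k-1}c_j\,\mathrm{he}_j(t),\qquad\sum_jc_j^2\le(4k-3)!!\le(4k)^{2k}.$$
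The linear term contributes at least $5\sigma\mu$ to the left side of (18), so the other terms contribute at most $-\sigma\mu$. By the Cauchy–Schwarz inequality,
$$\sum_j\big(\operatorname{avg}_lz_l\,\mathrm{he}_j(t_l)\big)^2\ge\frac{\sigma^2\mu^2}{(4k)^{2k}}\ge c^2.$$
The $j$th average is the inner product of the unit tensor $\mathbf v^{\otimes(j-2)}$ with the numbers $\mathbf v^T\mathbf D_\alpha(\mathbf w)\mathbf v$ that come from the $j$th tensor. A second use of the Cauchy–Schwarz inequality finishes the proof. ∎

### D. Deflation

*Lemma 5:* Let $\mathbf w$ and $\mathbf v$ be as in Lemma 4, with $\mathbf U\mathbf v=\mathbf v$. With probability at least $d^{-C}$, one step of Phase 4 draws a vector $\boldsymbol\psi$ with $(\mathbf v^T\boldsymbol\psi)^2\ge\chi$.

*Proof:* Let $X=\mathbf v^T\boldsymbol\Theta_\omega(\mathbf w)\mathbf v$. Lemma 4 gives $EX^2\ge c^2$, and four-wise independence gives $EX^4\le3(EX^2)^2$. By the Paley–Zygmund inequality, $|X|\ge c/2$ with probability at least $3/16$. By (17), the definition of $\mathbf U$ and Markov's inequality, each of the bounds
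$$\|\boldsymbol\Theta_\omega(\mathbf w)\|_F\le16,\qquad\|(\mathbf I-\boldsymbol\Pi_\omega)\mathbf v\|\le4\sqrt\tau$$
fails with probability at most $1/16$. All three events thus hold with probability at least $1/16$. Fix such an $\omega$, and write $\mathbf Z(\cdot)=\boldsymbol\Pi_\omega\boldsymbol\Theta_\omega(\cdot)\boldsymbol\Pi_\omega$. Then
$$\|\mathbf Z(\mathbf w)\|_F\le16,\qquad|\mathbf v^T\mathbf Z(\mathbf w)\mathbf v|\ge c/2-128\sqrt\tau=c/4.\tag{19}$$

Decompose $\boldsymbol\xi=\lambda\mathbf w+\boldsymbol\xi'$ with $\boldsymbol\xi'\perp\mathbf w$. The two parts are independent, and $\lambda$ is a centered Gaussian with standard deviation at least $1/2$. For symmetric $q\times q$ matrices with $\sum_a\mathbf Z_a^2\preceq K\mathbf I$ and independent standard Gaussians $\zeta_a$, the bound of [27, Theorem 4.1] states that
$$P\Big(\Big\|\sum_a\zeta_a\mathbf Z_a\Big\|\ge t\Big)\le2qe^{-t^2/(2K)}.$$
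It applies to $\mathbf Z(\boldsymbol\xi')$, because over any orthonormal basis $\sum_a\mathbf Z(\mathbf e_a)^2\preceq\boldsymbol\Pi_\omega\mathbf V_\omega\boldsymbol\Pi_\omega\preceq K\mathbf I$. Hence $\|\mathbf Z(\boldsymbol\xi')\|\le\kappa:=\sqrt{2K\log4q}$ with probability at least $1/2$. Independently, $\lambda\ge32\kappa/c$ with probability at least $d^{-C}$.

On these events, $\mathbf Z'=\mathbf Z(\boldsymbol\xi)/\lambda$ satisfies $\|\mathbf Z'-\mathbf Z(\mathbf w)\|\le c/32$. Call an eigenvalue of $\mathbf Z'$ large if its magnitude exceeds $c/8$. By Weyl's inequality and (19), there are at most $(16/(3c/32))^2\le(171/c)^2$ large eigenvalues. Let $\beta$ be the squared norm of the projection of $\mathbf v$ on their eigenvectors. Since $\|\mathbf Z'\|\le17$,
$$7c/32\le|\mathbf v^T\mathbf Z'\mathbf v|\le c/8+17\beta,$$
so $\beta\ge c/182$. One of these eigenvectors therefore has $(\mathbf v^T\boldsymbol\psi)^2\ge\chi$, and it is chosen with probability $1/q$. ∎

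*Lemma 6:* With probability at least $1-1/(3d)$, for every $\mathbf w\in\mathcal W$ some trial returns a vector $\hat{\mathbf w}$ in the range of $\mathbf P$ with $\|\hat{\mathbf w}-\mathbf P\mathbf w\|\le7\eta$.

*Proof:* Fix $\mathbf w\in\mathcal W$ and put $\mathbf b=\mathbf G\mathbf w$, so that $\|\mathbf b\|\le2(2+\eta)\le5$. During a trial, let $\mathbf r$ be the component of $\mathbf b$ orthogonal to $\mathcal E$. It lies in the range of $\mathbf U$, and its norm never increases.

Suppose $\|\mathbf r\|\ge5\sigma$. Then $\mathbf v=\mathbf r/\|\mathbf r\|$ satisfies $\mathbf v^T\mathbf T^T\mathbf w=\mathbf v^T\mathbf b=\|\mathbf r\|$, so Lemma 5 applies. With conditional probability at least $d^{-C}$, the new direction has $(\mathbf v^T\mathbf U\boldsymbol\psi)^2\ge\chi$. Since $\|\mathbf U\boldsymbol\psi\|\le1$, this multiplies $\|\mathbf r\|^2$ by at most $1-\chi$.

We have $25(1-\chi)^J\le25\sigma^2$, and $J$ is a constant. The trial therefore ends with $\|\mathbf r\|\le5\sigma$ with probability at least $d^{-C}$. Given this, $\|\hat{\mathbf b}-\mathbf b\|\le6\sigma$ with probability at least $(\sigma/6)^J$. The matrix $(\mathbf G\mathbf P)^+$ maps into the range of $\mathbf P$, has norm at most $1/\eta$, and satisfies $(\mathbf G\mathbf P)^+\mathbf G=\mathbf P$. Thus
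$$\|\hat{\mathbf w}-\mathbf P\mathbf w\|\le6\sigma/\eta=6\eta$$
with probability at least $d^{-C}$ in each trial.

The set $\mathcal W$ contains an $\eta$-net of itself with at most $(5/\eta)^q$ points. By a union bound, $d^{C'}$ trials succeed for all net points with the stated probability, for a large enough constant $C'$. Passing from the net to $\mathcal W$ costs a further $\eta$. ∎

### E. Proofs of the Main Results

*Proof of Theorem 1:* Let $\mathbf a_i$ be the $i$th column of $\bar{\mathbf A}$. The matrix $\operatorname{avg}_n\bar{\mathbf x}\bar{\mathbf x}^T$ is the projection onto the range of $\boldsymbol\Sigma$, which contains $\mathbf a_i$. Hence $\|\mathbf a_i\|\le1$ and
$$\mathrm{MSE}_i(\mathbf W\mathbf w)\le\operatorname{avg}_ns_i^2-\|\mathbf a_i\|^2+\|\mathbf w-\mathbf a_i\|^2,\tag{20}$$
with equality when $\mathbf w$ is in that range.

Let $\mathbf w_0$ be a receiver with peak at most $B$, and put $\mathbf w=\boldsymbol\Sigma^{1/2}\mathbf w_0$. Then $\mathbf W\mathbf w$ and $\mathbf w_0$ have the same output, and $|\mathbf w^T\mathbf x(n)|\le B$ in both cases (a) and (b). The list contains zero, so we may assume $\mathrm{MSE}_i(\mathbf w_0)\le\mathrm{MSE}_i(\mathbf 0)$. This gives $\|\mathbf w-\mathbf a_i\|\le\|\mathbf a_i\|\le1$, and therefore $\mathbf w\in\mathcal W$.

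For the vector $\hat{\mathbf w}$ of Lemma 6,
$$\|\hat{\mathbf w}-\mathbf a_i\|^2=\|\hat{\mathbf w}-\mathbf P\mathbf a_i\|^2+\|\mathbf Q\mathbf a_i\|^2\le(\|\mathbf w-\mathbf a_i\|+7\eta)^2+\|\mathbf Q\mathbf a_i\|^2.$$
Since $14\eta+49\eta^2\le\epsilon/2$, (20) gives
$$\mathrm{MSE}_i(\mathbf W\hat{\mathbf w})\le\mathrm{MSE}_i(\mathbf w_0)+\epsilon/2+\|\mathbf Q\mathbf a_i\|^2.$$
By Lemma 3 and (9),
$$\sum_i\|\mathbf Q\mathbf a_i\|^2\le22\sqrt\eta\,q+2\eta^2\le\epsilon^2q/2.$$
At most $\epsilon q$ indices can have $\|\mathbf Q\mathbf a_i\|^2>\epsilon/2$, and (3) holds for all others. The failure probabilities in Lemmas 1 and 6 add up to $1/d$. Phase 1 takes time $Nd^C$, and the other phases take time $d^C$. ∎

The peak entered only through the moment bound in (14). Since $\mu\le k^k$, part (a) therefore also covers outputs that are the sum of a term with peak $B$ and a term whose $2k$th moment is at most that of $\mathcal N(0,\sigma^2/4)$.

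*Proof of Theorem 2:* Treat the delayed symbols $s(n),\ldots,s(n-L+1)$ as $p=L$ sources. Treat the stacked observations $\mathbf y(n),\ldots,\mathbf y(n-2L+2)$ as $q=q_0(2L-1)$ sensors. Each source vector has independent entries, and vectors in the same residue class modulo $L$ share no symbol. So Theorem 1 applies, and we use it with accuracy $\epsilon'=\epsilon/(2q_0)$.

Because $\epsilon'q<L$, some delay $j$ is not exceptional. The shifted output $z(n-j)$ is produced by a linear receiver on the stacked observations, and its peak is at most $B$. Its error for the source $s(n-j)$ differs from $\operatorname{avg}_n(z(n)-s(n))^2$ by at most $L(B+1)^2/N\le\epsilon/2$. Inequality (3) for this source gives (4). ∎

*Proof of Corollary 1:* Discard the entries whose output has $\operatorname{avg}_n\hat z^2>4$, as they are worse than the zero receiver. Up to the term $\operatorname{avg}_ns_i^2$, the error of an entry is $\operatorname{avg}_n\hat z^2-2\operatorname{avg}_ns_i\hat z$, and only the last average is unknown. One random pilot gives an unbiased estimate of it with variance at most 4. The median-of-means estimator [28] then finds all these averages within $\epsilon/8$ from $O(\epsilon^{-2}\log(pd|\mathcal L|))$ pilots, with probability at least $1-1/d$. We select the entry with the smallest estimated error.

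In Theorem 2, draw $n$ uniformly from $\{2-L,\ldots,N\}$. For delay $j$, use the estimate $s(n)\hat z(n+j)(N+L-1)/N$ when $1\le n+j\le N$, and zero otherwise. It is unbiased with variance at most 8. The omitted term $\operatorname{avg}_ns(n-j)^2$ varies with $j$ by at most $L/N\le\epsilon/2$. ∎

## V. Examples

We give one application and three examples that limit what any blind method can do. The sources are independent and equal to $\pm a$ with equal probability, where $a=\sqrt{2/\pi}$. The *gain* of a receiver is $a^2$ minus its error. In Examples 2 and 4 we let $q\to\infty$ with $N\ge q^3$. The empirical correlation matrices then converge in probability to their means in Frobenius norm.

*Example 1 (Jamming):* Let $\mathbf y(n)=\mathbf H(\mathbf s(n)+\mathbf e(n))$ with $\mathbf H$ square and invertible. A jammer who knows $\mathbf H$ and the whole message chooses every $e_i(n)$, subject only to $|e_i(n)|\le\Delta$ for a fixed $\Delta$. The rows of $\mathbf H^{-1}$ have peak at most $a+\Delta$. By Theorem 1, the list recovers all but $\epsilon p$ sources with error at most $\Delta^2+\epsilon$, and hence with bit error rate at most $(\Delta^2+\epsilon)/a^2$. Every sample may be moved by $\Delta\sqrt p$, a constant fraction of its length, and the conditioning of $\mathbf H$ plays no role.

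*Example 2 (The peak restriction is needed):* Let $p=q$. The channel replaces each $s_i(n)$ by $\operatorname{sign}(s_i(n))|\zeta_i(n)|$, with independent standard Gaussians $\zeta_i(n)$, and applies a uniformly random orthogonal matrix $\mathbf H$. Then $E(s_i\mathbf y\mid\mathbf H)=(2/\pi)\mathbf H\mathbf e_i$, so a trained receiver has gain $4/\pi^2-o(1)$.

The observations are white Gaussian and independent of $\mathbf H$. By concentration on the sphere, every entry of a blind list of size $e^{o(q)}$ satisfies $\max_i|\hat{\mathbf w}^T\mathbf H\mathbf e_i|=o(\|\hat{\mathbf w}\|)$ with probability tending to one. The best gain in the list is then $o(1)$ for every source.

*Example 3 (Exceptional sources are needed):* Consider any blind method with list size at most $\ell$. Put $m=\lceil8\log(20\ell q)\rceil$ and $p=\lfloor q/m\rfloor$, and let $m$ divide $N$. Source $i$ is given $m$ sensors. Sensor $(i,j)$ outputs $\delta_{ij}s_i(n)$ when $n\equiv j\pmod m$ and zero otherwise, where the $\delta_{ij}$ are independent random signs. Unused sensors output zero. Since $s_i=\sum_j\delta_{ij}y_{ij}$, every source has an error-free receiver with peak $a$.

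The observations are independent of the signs. For any listed output $\hat z$,
$$\operatorname{avg}_ns_i\hat z=\sum_j\delta_{ij}\operatorname{avg}_ny_{ij}\hat z,\qquad\sum_j(\operatorname{avg}_ny_{ij}\hat z)^2\le\frac{a^2}m\operatorname{avg}_n\hat z^2.$$
By Hoeffding's inequality, the first quantity exceeds $(a/2)(\operatorname{avg}_n\hat z^2)^{1/2}$ with probability at most $e^{-m/8}$. With probability at least $0.95$, every entry therefore has error at least $3a^2/4$ for every source. A list of size polynomial in $q$ can thus be forced to miss $\Omega(q/\log q)$ sources.

*Example 4 (The degree of the polynomial must grow):* Fix an odd $m$, put $q=mp$, and partition the sensors at random into groups $I_i$ of size $m$. At each instant, group $I_i$ outputs uniform signs conditioned on their majority being $\operatorname{sign}s_i(n)$. The observations are then uniform signs, independent of the partition. Given the partition, $E(s_i\mathbf y)=ab\,\mathbf 1_{I_i}$, where $1/\sqrt{2m}\le b\le1/\sqrt m$ by Khintchine's inequality. Used as a receiver, this vector has peak at most $\sqrt m$ and gain at least $1/\pi-o(1)$.

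A receiver within $1/10$ of this gain must have a unit direction $\hat{\mathbf w}$ with $|\hat{\mathbf w}^T\mathbf 1_{I_i}|\ge\sqrt m/2$. At most $16m$ entries of $\hat{\mathbf w}$ exceed $1/(4\sqrt m)$ in magnitude, and $I_i$ must contain at least $m/16$ of them. This has probability $O_m(q^{-m/16})$. For $B=\sqrt m$ and $\epsilon=1/(10m)$, the conclusion of Theorem 1 therefore requires a list of size $\Omega_m(q^{B^2/16})$.

## VI. Conclusion

For a fixed peak level and accuracy, we showed that a polynomial-time blind algorithm can compete with trained linear receivers on an arbitrary channel. Two conditions are used.

- The sources are bounded, satisfy (1), and have the independence in time stated in Section II.
- The trained receiver has bounded output magnitude.

The algorithm returns a polynomial-size list, from which logarithmically many random pilots select. It may miss $\epsilon q$ sources in separation, and it misses none in equalization with a fixed number of sensors. Bounded magnitude, which [1] used to obtain global convergence on an ideal mixture, is thus enough to dispense with the mixing model and with the exponentially long window.

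The algorithm is not practical as it stands. The exponent that our proof gives for the list size and running time is exponential in a power of $B/\epsilon$, while Example 4 only forces an exponent of order $B^2$. We have not closed this gap. We also compare mean square errors only, and leave open whether the symbol error rate of a trained receiver can be matched in the same generality.

## References

[1] A. T. Erdogan, "Globally convergent deflationary instantaneous blind source separation algorithm for digital communication signals," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[2] A. Benveniste, M. Goursat, and G. Ruget, "Robust identification of a nonminimum phase system: Blind adjustment of a linear equalizer in data communications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[3] D. N. Godard, "Self-recovering equalization and carrier tracking in two-dimensional data communication systems," *IEEE Trans. Commun.*, vol. 28, 1980.

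[4] O. Shalvi and E. Weinstein, "New criteria for blind deconvolution of nonminimum phase systems (channels)," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[5] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, 1995.

[6] A. Frieze, M. Jerrum, and R. Kannan, "Learning linear transformations," in *Proc. IEEE FOCS*, 1996.

[7] H. H. Zeng, L. Tong, and C. R. Johnson, Jr., "Relationships between the constant modulus and Wiener receivers," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[8] P. Schniter and C. R. Johnson, Jr., "Bounds for the MSE performance of constant modulus estimators," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[9] J. Voss, M. Belkin, and L. Rademacher, "A pseudo-Euclidean iteration for optimal recovery in noisy ICA," in *Proc. NIPS*, 2015.

[10] P. K. Kothari and D. Steurer, "Outlier-robust moment-estimation via sum-of-squares," arXiv:1711.11581, 2017.

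[11] V. Lauinger, M. Hoffmann, J. Ney, N. Wehn, and L. Schmalen, "Blind and channel-agnostic equalization using adversarial networks," arXiv:2209.07277, 2022.

[12] S. Vembu, S. Verdú, R. A. Kennedy, and W. Sethares, "Convex cost functions in blind equalization," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[13] D.-T. Pham, "Blind separation of instantaneous mixtures of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[14] A. T. Erdogan, "A simple geometric blind source separation method for bounded magnitude sources," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[15] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, 2007.

[16] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, 2010.

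[17] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[18] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[19] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, 2001.

[20] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. IEEE FOCS*, 2016.

[21] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *Proc. COLT*, 2017.

[22] A. Jha, M. Besserve, and S. Buchholz, "Linear independent component analysis via optimal transport," arXiv:2607.14081, 2026.

[23] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588, 2025.

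[24] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

[25] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[26] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

[27] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[28] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, vol. 19, 2019.
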